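# Adaptivity Gaps in Robust Active Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust active distillation samples the points to be labeled by a teacher so as to maximize the expected gain under the worst placement of the teacher's mistakes. The sampler of Baykal et al. is optimal among samplers that never learn which of their queries were answered correctly. We determine the factor by which it, and its natural extensions, can be beaten by a learner that does learn this. Throughout, the mistakes are fixed in advance, and a mislabeled point earns nothing but carries no further penalty.

If all that is known is that there are at most $m$ mistakes, the worst-case factor over all query constraints is exactly $1/(1-(m/(m+1))^{m+1})$. Its supremum $e/(e-1)$ is already approached with unit query costs. If mistakes are bounded separately on groups of points, such as predicted classes or margin ranges, the factor is unbounded. For disjoint groups with at most $m$ mistakes each and unit costs, it is exactly the harmonic number $H_{m+1}$. It rises to exactly $m+1$ if the groups may overlap or the costs may differ. For $K$ groups with arbitrary bounds, it is $\ln K+\ln\ln K+O(1)$.

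## 1 Introduction

A student model distilled from a large teacher pays for every label it requests, and some of these labels are wrong. Baykal et al. (2023) model this as a zero-sum game. Each point has a known gain, an adversary places $m$ teacher mistakes, and the learner samples points to maximize its worst-case expected gain. Their algorithm, RAD, solves the game in closed form for one query, and for a batch when no sampling probability is too large. Constantinescu and Wattenhofer (2025) study the same game without penalties and solve it for every batch size in linear time.

Within this game nothing is left to improve, so any improvement must use information that the game leaves out. Two kinds are natural. The first is *feedback*. Distillation proceeds in rounds, and the answers to earlier queries can be inspected before later ones are chosen. The second is *structure*. A validation set gives error rates by predicted class or by margin range, and Figure 1 of Baykal et al. shows how strongly the error rate depends on the margin. Structure alone only changes the linear program that the sampler solves. We ask how much feedback adds, with and without structure.

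The ratio between the best adaptive and the best non-adaptive value is called the adaptivity gap (Dean et al., 2008). It is well understood for independent random items with a known distribution. For monotone submodular objectives it is $e/(e-1)$ under a matroid constraint (Asadpour and Nazerzadeh, 2016) and $2$ under general probing constraints (Bradac et al., 2019). These results do not apply here. Our objective is additive, so with independent items the gap would be $1$, and the whole effect comes from the dependence that a bound on the mistakes creates.

Two other lines of work have both an adversary and feedback. In search games with several hidden objects (Lidbetter and Lin, 2019), the searcher minimizes the cost of finding all of them. In robust selection with information discovery (Chen et al., 2025), queries precede the selection and the learner is deterministic. We know of no earlier bound on the adaptivity gap of the randomized selection game.

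For the game without penalties, this paper contributes:

1. The exact gap for one bound $m$ on the mistakes, over all query constraints. It is always below $e/(e-1)$ (Theorem 1).
2. The exact gap $H_{m+1}=1+\frac12+\dots+\frac1{m+1}$ for disjoint groups with at most $m$ mistakes each and unit query costs (Theorem 2).
3. The exact gap $m+1$ when either disjointness or unit costs is dropped (Theorem 3).
4. The gap $\ln K+\ln\ln K+O(1)$ for $K$ groups (Theorem 4).

We also show that when a mistake costs $w$ times the gain of its point and $mw\ge1$, no bound on the ratio is possible (Proposition 6).

## 2 Problem Statement

### 2.1 Active Distillation with Feedback

There are $n$ points with known gains $g_i\ge0$. Let $c_i=1$ if the teacher labels point $i$ correctly and $c_i=0$ otherwise. The learner knows groups $G_1,\dots,G_K$ that cover $[n]$, and integer *mistake budgets* $m_j\ge 0$. The admissible teachers are

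$$\mathcal C=\Big\{c\in\{0,1\}^n:\ \sum_{i\in G_j}(1-c_i)\le m_j\ \text{ for all } j\Big\}.$$

The *single-budget* case is $K=1$ with $1\le m_1=m<n$.

The set $S$ of queried points must lie in a nonempty family $\mathcal F$ that is closed under taking subsets. We speak of *unit costs* if $\mathcal F=\{S:|S|\le b\}$. We speak of *prices* if each point has a price, such as its number of tokens, and the total price is at most $B$.

A *policy* queries distinct points one at a time, sees $c_i$ after querying $i$, and may randomize. Policies are defined on all of $\{0,1\}^n$, since they can stop when the answers become inadmissible. The adversary knows the policy but not its random bits. Let

$$A=\max_{\text{policies}}\ \min_{c\in\mathcal C}\ \mathbb E\sum_{i\in S}g_ic_i .$$

Let $N$ be the same maximum over policies that ignore the answers. Both learners know the groups and budgets. The *gap* of a class of instances is the supremum of $A/N$ over its instances with $N>0$.

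### 2.2 Research Gap

With a single budget and unit costs, $N$ is the value of the game of Baykal et al. with losses $\ell_i=0$. RAD with penalty weight $w=0$ attains it whenever its single-query probabilities are at most $1/b$.

The value $A$ bounds a broad range of possible refinements. It covers any number of rounds. It also covers any side signal that arrives with a query and is drawn independently from a law depending only on $i$ and $c_i$, because a policy can simulate such a signal. Upper bounds on $A/N$ therefore limit all these refinements at once.

## 3 The Adaptivity Gap

### 3.1 Background

By the minimax theorem (von Neumann, 1928),

$$N=\min_{x\in\operatorname{conv}\mathcal C}\ \max_{S\in\mathcal F}\ \sum_{i\in S}g_ix_i. \tag{1}$$

Every $x\in\operatorname{conv}\mathcal C$ satisfies

$$\sum_{i\in G_j}(1-x_i)\le m_j\qquad\text{for all } j. \tag{2}$$

For disjoint groups, every $x\in[0,1]^n$ that satisfies (2) lies in $\operatorname{conv}\mathcal C$.

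We use two further facts. First, for any distribution on $\mathcal C$, the value $A$ is at most the largest expected gain of a deterministic policy against that distribution. Second, for a deterministic policy, the event $i\in S$ does not depend on $c_i$.

If the $c_i$ were independent with the optimal marginals $x_i$ from (1), feedback would thus be useless. Independent mistakes can exceed the budgets, however. Each of our upper bounds rounds $x$ to an admissible teacher that reveals little.

### 3.2 Our Approach

We state the four theorems and explain their upper bounds here. The matching instances are in Section 4, and the proofs that are only sketched here are completed in the Appendix. Put

$$\beta_m=\Big(\frac m{m+1}\Big)^{m+1},\qquad \rho_m=\frac1{1-\beta_m}.$$

Then $\rho_1=4/3$, and $\rho_m$ increases to $e/(e-1)$.

**Theorem 1 (One budget).** *With a single budget $m$ and any $\mathcal F$, we have $A\le\rho_mN$. For every $m\ge1$, the gap with prices equals $\rho_m$. With unit costs, the gap over all $m$ and $b$ equals $e/(e-1)$.*

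*Proof sketch.* Draw the $c_i$ independently and condition on the number $Y$ of mistakes being at most $m$. Changing one coordinate changes $Y$ by one, which gives $A\le N\,\mathbb P(Y\le m+1)/\mathbb P(Y\le m)$. We show that this ratio is at most $\rho_m$. ∎

Product distributions conditioned on their size also appear as hiding strategies in Lidbetter and Lin (2019).

With several budgets, the conditioning has to succeed in every group, and the constant bound fails. A learner can leave a group as soon as it has found the correct point it was promised there, and start afresh in the next one.

**Theorem 2 (Disjoint groups).** *If the groups are disjoint, all $m_j\le m$, and costs are unit, then $A\le H_{m+1}N$. For every $m\ge1$, the gap of this class equals $H_{m+1}$.*

*Proof sketch.* Let $h=H_{m+1}$. Sort each group by $t_i=1/x_i$, and cut off the shortest prefix with $t_1+\dots+t_k\le h(1+\dots+k)$. Repeat on the rest. In each resulting block, make one uniformly random point correct. Make all other points wrong. Because each block is as short as possible, no way of searching it earns more than $h$ units of $t$ per query. Minimality also shows, by a majorization argument, that the budgets are respected. ∎

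Both assumptions in Theorem 2 are needed.

**Theorem 3 (Overlaps or prices).** *If all $m_j\le m$, then $A\le(m+1)N$ for any groups and any $\mathcal F$. For every $m\ge1$, the gap equals $m+1$ for disjoint groups with prices, and also for overlapping groups with unit costs.*

*Proof of the upper bound.* We use threshold rounding, as for multicover (Hall and Hochbaum, 1986). Let $x$ be optimal in (1), and set $c_i=1$ exactly when $x_i\ge1/(m+1)$. If $G_j$ contained $m_j+1$ mistakes, each would have $1-x_i>m_j/(m_j+1)$, contradicting (2). So $c\in\mathcal C$. Since $c_i\le(m+1)x_i$, every $S\in\mathcal F$ gains at most $(m+1)N$. ∎

When budgets are large, the number of groups controls the gap.

**Theorem 4 ($K$ groups).** *For all sufficiently large $K$, the gap of instances with at most $K$ groups lies between*

$$\ln K+\ln\ln K-7\qquad\text{and}\qquad\ln K+\ln\ln K+3.$$

*The upper bound holds for overlapping groups and any $\mathcal F$. The lower bound holds for disjoint groups and unit costs.*

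*Proof sketch.* Multiply $x$ by $\theta=1+\ln K+\ln\ln K$ and round independently. Each budget is exceeded with probability at most $e^{1-\theta}$. ∎

This is the standard randomized rounding for covering programs (Raghavan and Thompson, 1987; Srinivasan, 1999). The new point is that an adaptive learner can force the full loss of this rounding, including its second-order term, even on disjoint groups.

## 4 Tight Instances

To *scan* a list of points means to query them in order until one is correct. A list of $k$ points that contains at most $k-1$ mistakes always has a correct point. Gains can be rescaled into $[0,1]$ without changing any ratio.

### 4.1 One Budget: Lower Bounds for Theorem 1

Let $k=m+1$. Both instances have $k$ main points and $M$ identical filler points. A uniformly random filler is wrong with probability at most $m/M$, and we let $M\to\infty$.

**Prices.** Put $z=m/k$. Main point $i$ has gain $g_i=z^{k-i}$ and price $g_i/k$. Fillers have gain and price $\delta$. Let $B=\sum_{i\le k}g_i/k=1-\beta_m$.

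Take $x_i=1/k$ on the main points and $x_i=1$ on the fillers. This satisfies (2) and makes each $g_ix_i$ equal to the price of $i$. Hence $N\le1-\beta_m$.

The policy scans the main points. If it stops at $i$, the money left is $\sum_{l=i+1}^kz^{k-l}/k=1-g_i$, which it spends on random fillers. As $M\to\infty$ and then $\delta\to0$, its guaranteed gain tends to $1$. So the gap is at least $\rho_m$.

**Unit costs.** Let $b=k$, and choose $\alpha>0$ with $\sum_{i=1}^k1/(\alpha+i)=1$. Main point $i$ has gain $\alpha+i$, and fillers have gain $1$. The vector $x_i=1/g_i$ satisfies (2), so $N\le k$.

If the scan stops at $i$, the policy queries $k-i$ random fillers. Its gain tends to $(\alpha+i)+(k-i)=\alpha+k$. Comparing the sum with an integral gives $1\ge\ln\frac{\alpha+k+1}{\alpha+1}$, that is, $\alpha+1\ge k/(e-1)$. So the gap is at least $e/(e-1)-1/k$. ∎

### 4.2 Bounded Budgets: Lower Bounds for Theorems 2 and 3

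**Disjoint groups, unit costs.** Take $b>m$ groups, each with budget $m$ and with $m+1$ points of gains $1,2,\dots,m+1$. Give the point of gain $i$ the marginal $1/(iH_{m+1})$. These marginals sum to $1$ in each group, so (2) holds and $N\le b/H_{m+1}$.

The policy scans one group after another in order of increasing gain. A completed scan gains exactly the number of queries it used. An unfinished last scan wastes at most $m$ queries. Hence $A\ge b-m$, and

$$A/N\ge(1-m/b)\,H_{m+1}. \tag{3}$$

Letting $b\to\infty$ gives the lower bound of Theorem 2.

The queries need not be made one at a time. With $T$ rounds of $s$ queries, the policy runs $s$ such sequences in parallel on separate groups and achieves the ratio $(1-m/T)H_{m+1}$.

**Disjoint groups, prices.** Let $L>1$. Take $\lceil B\rceil$ groups, each with budget $m$ and with points of gain and price $1,L,\dots,L^m$. The marginals $x_i=1/(m+1)$ give $N\le B/(m+1)$.

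Let $P$ be the total price of a group. The policy scans new groups in increasing order as long as it has at least $P$ left. Each scan gains at least $1-1/L$ times what it spends, so $A\ge(1-1/L)(B-P)$. Let $B\to\infty$ and then $L\to\infty$.

**Overlapping groups, unit costs.** Take $m+1$ disjoint parts, each consisting of $b$ points of gain $1$. Every set with one point from each part is a group with budget $m$. A teacher is then admissible exactly when some part is entirely correct. Making one uniformly random part correct and the others wrong gives $N\le b/(m+1)$.

The policy stays in a part until it sees a mistake, and then moves to the next part. It never leaves an entirely correct part, so it sees at most $m$ mistakes in its $b$ queries. Hence $A\ge b-m$. Let $b\to\infty$. ∎

### 4.3 Few Groups: Lower Bound for Theorem 4

The harmonic instance uses up one group per query if the adversary makes the first point of every group correct. To save groups, we attach a bonus to every completed scan. An adversary that ends scans quickly must then pay many bonuses.

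**Instance.** Fix an integer $R\ge2$. For $j=0,\dots,R-1$, put

$$r_j=R-j,\qquad k_j=\frac b{2^{j+1}},\qquad\alpha_j=r_j\big(k_je^{-r_j}-1\big),\qquad K_j=\Big\lceil\frac{2^{j+2}e^{r_j}}{r_j}\Big\rceil .$$

Here $b$ is a multiple of $2^R$, large enough that $k_j\ge2e^{r_j}$ for all $j$. Then $\alpha_j\ge r_jk_je^{-r_j}/2$, so

$$K_j\alpha_j\ge b. \tag{4}$$

There are $K_j$ disjoint groups of type $j$. Each has mistake budget $k_j-1$ and $k_j$ points, with gains $\alpha_j+r_ji$ for $i=1,\dots,k_j$. Since $R/(R-j)\le j+1$, the total number of groups is at most

$$R+\frac{4e^R}R\sum_{j\ge0}(j+1)(2/e)^j\le\frac{58\,e^R}R .$$

**Non-adaptive value.** In a group of type $j$,

$$\sum_{i=1}^{k_j}\frac1{g_i}=\frac1{r_j}\sum_{i=1}^{k_j}\frac1{k_je^{-r_j}-1+i}\ge\frac{\ln(1+e^{r_j})}{r_j}>1 .$$

So there are marginals $x_i\le1/g_i$ that sum to $1$ in each group. They satisfy (2), and hence $N\le b$.

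**Adaptive value.** The policy runs in phases $j=0,\dots,R-1$. In phase $j$ it scans unused groups of type $j$ in order of increasing gain, as long as such a group exists and at least $k_j$ queries remain. Every scan is completed, and it gains $\alpha_j$ plus $r_j$ per query.

Let $\nu_j$ be the number of scans in phase $j$. Let $u_j$ be the number of queries left after that phase, with $u_{-1}=b$. The total gain is

$$\sum_{j=0}^{R-1}\big[\nu_j\alpha_j+r_j(u_{j-1}-u_j)\big]=Rb+\sum_{j=0}^{R-1}(\nu_j\alpha_j-u_j).$$

At the end of phase $j$, either $u_j<k_j$ or $\nu_j=K_j$. In the second case $\nu_j\alpha_j\ge b\ge u_j$ by (4). In both cases $\nu_j\alpha_j-u_j\ge-k_j$. Since $\sum_jk_j<b$, we obtain $A\ge(R-1)b$.

Finally, take $R=\lfloor\ln K+\ln\ln K-5\rfloor$. For large $K$ we have $R\ge\frac12\ln K$, so $58e^R/R\le116e^{-5}K<K$. The gap is therefore at least $R-1\ge\ln K+\ln\ln K-7$. ∎

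**Corollary 5.** *For at most $K$ disjoint groups with budgets at most $m$ and unit costs, the gap is $(1+o(1))\ln d$ as $d=\min\{K,m\}\to\infty$.*

*Proof.* Theorems 2 and 4 give the upper bound. For the lower bound, use (3) with $b=d$ groups and budget $\lfloor d/\ln d\rfloor$. ∎

### 4.4 Penalties

RAD can also charge $wg_i$ for a mislabeled point. Define $A$ and $N$ with the payoffs $g_ic_i-wg_i(1-c_i)$. The gambler's doubling system then rules out any ratio bound.

**Proposition 6.** *If $mw\ge1$, there is a single-budget instance with unit costs and $N=0<A$.*

*Proof.* Take $b=m+1$ points with gains $g_i=(1+w)^{i-1}$, and any number of further points of gain $0$. Let the adversary make one uniformly random point among the first $m+1$ correct and the other $m$ wrong. Point $i\le m+1$ then has expected payoff $g_i(1-mw)/(m+1)\le0$, so $N=0$. A scan that stops at $i$ earns $g_i-w\sum_{l<i}g_l=1$. ∎

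This covers RAD's default $w=1-m/n$, for example with $n=2m\ge4$.

## 5 Conclusion

Without penalties, a sampler that knows only a bound on the total number of teacher mistakes loses at most a factor $e/(e-1)$ by ignoring feedback, and this factor is sharp. The same is not true of a sampler with more detailed knowledge of the teacher. Given bounds on $K$ groups, it can lose a factor $\ln K+\ln\ln K+O(1)$. Given bounds of at most $m$ on disjoint groups and unit costs, it can lose exactly $H_{m+1}$.

**Limitations and future work.** The results concern the gain objective and not the test accuracy of the student. The lower bounds use exact feedback. They also let the teacher be wrong on most of the valuable points, although adding points of gain zero makes its overall accuracy as high as desired. The upper bounds treat budgets as upper bounds on the number of mistakes, not as exact counts. We have not determined the additive constant in Theorem 4 or the exact gap for a fixed number of rounds.

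## Reproducibility Statement

There are no experiments. Section 4 specifies all instances and policies. Beyond elementary facts, the proofs use the minimax theorem and one theorem of Hoeffding, stated in Appendix A.1.

## A Proofs of the Upper Bounds

Throughout, $x$ is a minimizer in (1).

### A.1 Proof of Theorem 1

We use the following theorem of Hoeffding (1956). Fix a function $\varphi$, and consider sums $Y$ of $n$ independent Bernoulli variables with a given mean. Then $\mathbb E\varphi(Y)$ attains its maximum at some choice of success probabilities in which all those other than $0$ and $1$ are equal.

**Lemma 7.** *If $Y$ is a sum of independent Bernoulli variables with integer mean $m\ge1$, then $\mathbb P(Y\le m+1)\le\rho_m\,\mathbb P(Y\le m)$.*

*Proof.* The claim is equivalent to $\mathbb E\varphi(Y)\le0$ for

$$\varphi(y)=\mathbf 1\{y=m+1\}-\beta_m\mathbf 1\{y\le m+1\}.$$

It is clear if $Y$ is constant. By Hoeffding's theorem we may otherwise assume that $Y=m-\mu+Z$, where $Z\sim\mathrm{Bin}(\nu,\mu/\nu)$ for integers $1\le\mu\le m$ and $\nu\ge\mu+1$. For $0\le j\le\mu$,

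$$\frac{\mathbb P(Z=j)}{\mathbb P(Z=j+1)}=\frac{j+1}\mu\cdot\frac{\nu-\mu}{\nu-j},$$

which is nondecreasing in $\nu$. Hence $\mathbb P(Z\le\mu+1)/\mathbb P(Z=\mu+1)$ is at least its value at $\nu=\mu+1$. That value is $1/\beta_\mu\ge1/\beta_m$. ∎

Lowering coordinates of $x$ does not increase the maximum in (1), so we may assume that $\sum_i(1-x_i)=m$. Draw the $c_i$ independently with means $x_i$. Let $Y$ count all mistakes, and let $Y_{-i}$ count those outside $i$.

Fix a deterministic policy. The event $\{i\in S,\ Y_{-i}\le m\}$ is independent of $c_i$, and it implies $Y\le m+1$. Therefore

$$\begin{aligned}
\mathbb E\Big[\mathbf 1\{Y\le m\}\sum_{i\in S}g_ic_i\Big]
&=\sum_ig_ix_i\,\mathbb P(i\in S,\ Y_{-i}\le m)\\
&\le\mathbb E\Big[\mathbf 1\{Y\le m+1\}\sum_{i\in S}g_ix_i\Big]\\
&\le N\,\mathbb P(Y\le m+1).
\end{aligned}$$

The law of $c$ conditioned on $Y\le m$ is supported on $\mathcal C$. Dividing by $\mathbb P(Y\le m)$ and applying Lemma 7 gives $A\le\rho_mN$. ∎

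### A.2 Proof of Theorem 2

Put $h=H_{m+1}$ and $t_i=1/x_i\in[1,\infty]$. Treat each group separately, listing its points in nondecreasing order of $t_i$. Number the remaining points of the list $1,2,\dots$, and find the smallest $k\ge1$ with

$$t_1+\dots+t_k\le h(1+\dots+k).$$

Remove these $k$ points as a *block*, renumber, and repeat. When no such $k$ exists, the remaining points form the *tail*.

The adversary makes one uniformly random point of each block correct, independently across blocks. All other points, including the tails, are wrong. We need two claims.

**Claim 8.** *This teacher is always admissible.*

**Claim 9.** *Let $D$ be a block. Every $i\in D$ has $t_i\le h|D|$, and every deterministic policy satisfies*

$$\mathbb E\sum_{i\in S\cap D}t_ic_i\le h\,\mathbb E|S\cap D| .$$

We first deduce the theorem. Let $\lambda$ be the $b$-th largest of the numbers $g_ix_i$, or $0$ if $n<b$. Put $s_i=\max\{g_ix_i-\lambda,0\}$. By (1), $N=b\lambda+\sum_is_i$.

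Tail points gain nothing. A point $i$ in a block $D$ has $g_i\le(\lambda+s_i)t_i$, and $t_i\,\mathbb Ec_i=t_i/|D|\le h$ by Claim 9. Hence every deterministic policy has expected gain at most

$$\lambda\sum_D\mathbb E\sum_{i\in S\cap D}t_ic_i+\sum_D\sum_{i\in D}s_it_i\,\mathbb Ec_i\ \le\ h\lambda b+h\sum_is_i=hN .$$

By Claim 8, $A\le hN$. It remains to prove the claims.

*Proof of Claim 8.* We start with an inequality. Suppose that $t_1\le\dots\le t_\nu$ and $\sum_{i\le l}(t_i-hi)>0$ for all $l\le\nu$. Then

$$\sum_{i\le\nu}\frac1{t_i}<\frac{H_\nu}h. \tag{5}$$

Infinite entries contribute nothing to the left side, so it suffices to treat finite $t_i$. By convexity, $\frac1{hi}-\frac1{t_i}\ge\frac{t_i-hi}{t_i^2}$. The weights $t_i^{-2}$ are positive and nonincreasing, and the partial sums of $t_i-hi$ are positive. Summation by parts shows that the right sides have a positive sum, which proves (5).

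Now fix a group $G_j$. Call a point *charged* if it lies in the tail, or lies in a block and is not its last point. The number of mistakes in the group equals the number of charged points.

Suppose there are at least $M=m_j+1$ charged points, and take the first $M$ of them. They form $p$ nonempty runs, each an initial segment of a different block or of the tail. Let their lengths be $\nu_1,\dots,\nu_p$, so that $\sum_l\nu_l=M$. By the minimality of the blocks and the definition of the tail, (5) applies to every run.

Each of the first $p-1$ runs is followed by the last point of its block. This point has $t>h$, because the first point of that block already does. Let $U$ consist of the $M$ charged points and these $p-1$ last points. Then

$$\sum_{i\in U}x_i<\frac1h\Big(\sum_{l=1}^pH_{\nu_l}+p-1\Big).$$

We have $H_M-H_{\nu_l}\ge(M-\nu_l)/M$, and these lower bounds sum to $p-1$. So the right side is at most $pH_M/h\le p$. It follows that

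$$\sum_{i\in U}(1-x_i)>(M+p-1)-p=m_j,$$

which contradicts (2). ∎

*Proof of Claim 9.* Number the points of $D$ as $1,\dots,k$ in sorted order. By the definition of a block, $\sum_{i\le k}(t_i-hi)\le0$, while every shorter prefix sum is nonnegative. Subtracting shows that

$$\text{any } u \text{ points of } D \text{ have total } t\text{-value at most } h\sum_{l=1}^u(k-l+1). \tag{6}$$

The case $u=1$ gives $t_i\le hk$.

Condition on $c$ outside $D$. The correct point of $D$ is still uniform. Let $i_1,\dots,i_u$ be the points of $D$ that the policy queries, in order, if every answer from $D$ is "wrong".

The actual run agrees with this run up to and including the query of the correct point of $D$, or throughout if that point is not among $i_1,\dots,i_u$. Hence the policy queries the correct point exactly when it is among $i_1,\dots,i_u$, and

$$\mathbb E\sum_{i\in S\cap D}t_ic_i=\frac1k\sum_{l=1}^ut_{i_l}.$$

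Moreover, the policy queries $i_l$ whenever $i_1,\dots,i_{l-1}$ are all wrong, which has probability $(k-l+1)/k$. Thus

$$\mathbb E|S\cap D|\ge\frac1k\sum_{l=1}^u(k-l+1).$$

Apply (6) and average over the conditioning. ∎

### A.3 Proof of Theorem 4

Let $\theta=1+\ln K+\ln\ln K$. Draw the $c_i$ independently with means $x_i'=\min\{1,\theta x_i\}$. Since the event $i\in S$ is independent of $c_i$, every policy has expected gain

$$\mathbb E\sum_{i\in S}g_ix_i'\le\theta N.$$

Gains are nonnegative, so an optimal policy has expected gain at least $A\,\mathbb P(c\in\mathcal C)$. Hence $A\,\mathbb P(c\in\mathcal C)\le\theta N$.

Fix a group $G_j$. Its mistakes can only lie in $U=\{i\in G_j:\theta x_i<1\}$. Put $r=|U|-m_j$. If $r\le0$, the budget cannot be exceeded. Otherwise it is exceeded exactly when $X=\sum_{i\in U}c_i$ is at most $r-1$.

By (2), $\sum_{i\in U}x_i\ge r$, so $\mathbb EX\ge\theta r$. Markov's inequality applied to $\theta^{-X}$ gives

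$$\mathbb P(X\le r-1)\le\theta^{r-1}e^{-(1-1/\theta)\mathbb EX}\le\frac{(\theta e^{1-\theta})^r}\theta\le e^{1-\theta}.$$

The last step uses $\theta e^{1-\theta}\le1$ and $r\ge1$.

A union bound, which does not require the groups to be disjoint, gives $\mathbb P(c\notin\mathcal C)\le Ke^{1-\theta}=1/\ln K$. Therefore

$$A\le\frac{\theta}{1-1/\ln K}\,N=\big(\ln K+\ln\ln K+2+o(1)\big)N .\qquad∎$$
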